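# A Sharp Threshold for Computing P-Stationary Points of Ramp Loss SVM

Claude

*Autonomous unpublished manuscript*

**Abstract.** P-stationarity is an optimality condition for the ramp loss support vector machine ($L_r$-SVM) whose strength grows with a proximal parameter $\gamma$. Wang, Shao and Xiu introduced it and asked whether it leads to an efficient algorithm. We answer this question for methods based on matrix–vector products, on two Gaussian classes with $n$ features, proportionally many samples and total noise variance one. There is a sharp threshold at $\gamma=1-s/n$, where $s$ is the number of support vectors on the support hyperplanes. An explicit algorithm comes arbitrarily close to the threshold, at any fixed accuracy, with a number of products independent of $n$. Above the threshold, every algorithm needs $\Omega(n)$ products to find a nontrivial point of sufficiently high fixed accuracy, even with unlimited computation and a slightly noisy copy of all the data. Finally, we exhibit a regime in which such points exist for arbitrarily large $\gamma$, so the obstruction is computational.

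## 1 Introduction

Support vector machines [1] learn a hyperplane $\langle w,x\rangle+b=0$ from samples $(x_i,y_i)\in\mathbb R^n\times\{-1,1\}$, $i=1,\dots,m$. To limit the influence of outliers, Shen et al. [2] replaced the hinge loss $\ell_h(t)=\max\{t,0\}$ by a bounded loss. With the ramp loss $\ell_r(t)=\min\{\ell_h(t),1\}$, this gives the $L_r$-SVM
$$
\min_{w,b,u}\ \tfrac12\|w\|^2+CL_r(u)\quad\text{s.t.}\quad u+Aw+by=\mathbf 1, \tag{1}
$$
where $L_r(u)=\sum_i\ell_r(u_i)$ and $A$ has rows $A_i=y_ix_i^\top$.

One line of work studies stationary points of (1). Collobert et al. [3] computed KKT points by the concave-convex procedure. Wang, Shao and Xiu [4] derived the proximal operator of $\ell_r$ and used it to define the stronger notion of P-stationarity with parameter $\gamma$. They showed that for $\gamma C\ge2$ all support vectors lie on the support hyperplanes, and they left the design of an efficient algorithm open. For the related $0/1$ loss, limit points of the ADMM in [5] are P-stationary, with $\gamma$ the reciprocal of the penalty parameter. Tian and So [6] computed d-stationary points, and Zhang, Xiu and Qi [7] related the local minimizers of the two losses. These results do not say which values of $\gamma$ can be reached efficiently.

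A second line of work concerns random landscapes. Physicists expect local dynamics to reach only marginally stable states [8]. For spin glasses and random graphs, Behrens et al. [9] and Minzer, Sah and Sawhney [10] conjectured that strictly stable optima are hard to find, although they exist [10, 11]. The closest result to ours is due to Huang and Sellke [12]. They proved this hardness for polynomials of degree $o(n)$ in the Sherrington–Kirkpatrick model, and for Langevin dynamics over bounded times in spherical models. Algorithmic thresholds in nonconvex empirical risk minimization are studied in [13], and matrix–vector lower bounds for regression in [14].

How strong a P-stationarity condition can an efficient algorithm satisfy? For Gaussian data, the answer ties $\gamma$ to the number $s$ of support vectors on the support hyperplanes. For every $\delta>0$ we prove the following.

(i) An approximate P-stationary point with $\gamma\ge1-s/n-\delta$ can be computed with $O(1)$ matrix–vector products (Theorem 1).

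(ii) Finding a nontrivial one with $\gamma\ge\max\{1-s/n,0\}+\delta$ takes $\Omega(n)$ products (Theorem 2). No continuity or stability of the algorithm is assumed. This matters because the proximal operator of $\ell_r$ is discontinuous.

(iii) For every $\gamma>1$ there is a regime in which such points exist (Theorem 3). Since $n$ products reveal $A$, the complexity there is $\Theta(n)$.

The threshold has a simple explanation. Changing one multiplier by $C$ moves $w$ within the $(n-s)$-dimensional space left free by the support vectors. The corresponding $u_i$ therefore moves by about $C(1-s/n)$. P-stationarity requires it to move by at least $\gamma C$. Above the threshold solutions are thus isolated, and we turn isolation into a lower bound by a packing argument.

Section 2 gives the model and the properties of the data matrix. Sections 3, 4 and 5 prove (i), (ii) and (iii). Section 6 concludes.

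## 2 P-stationarity for Gaussian data

### 2.1 Approximate P-stationary points

We write $a=-\lambda$ for the negative of the multiplier in [4].

**Definition 1** (Approximate P-stationary point). We call $(w,b,u,a)$ an *$(\varepsilon,\gamma)$-point* if $u\in\operatorname{prox}_{\gamma CL_r}(u+\gamma a)$ and
$$
\|w-A^\top a\|\le\varepsilon\sqrt n,\qquad \|u+Aw+by-\mathbf 1\|\le\varepsilon\sqrt n,\qquad |\langle y,a\rangle|\le\varepsilon n. \tag{2}
$$
Its *outlier set* is $O=\{i:u_i>1\}$. We put
$$
s=|\{i:u_i=0,\ a_i>0\}|,\qquad \gamma_c(s)=\max\{1-s/n,\,0\}.
$$
The point is *$\kappa$-nontrivial* if $\|w\|\ge\kappa\sqrt n$ and $|O|\ge\kappa n$.

For $\varepsilon=0$ this is the P-stationarity of [4]. Nontriviality excludes points that make almost no use of the truncation. It also excludes the constant classifiers with large $|b|$, which are P-stationary for any given $\gamma$.

The inclusion in Definition 1 says that
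$$
C\ell_r(t)\ge C\ell_r(u_i)+a_i(t-u_i)-\frac{(t-u_i)^2}{2\gamma}\quad\text{for all }t\text{ and }i. \tag{3}
$$
Hence it persists when $\gamma$ decreases. Put $\theta=1+\gamma C/2$ if $\gamma C<2$, and $\theta=\sqrt{2\gamma C}$ otherwise. By [4, Propositions 1 and 2], the inclusion holds if and only if every $i$ satisfies
$$
\big(a_i\in C\,\partial\ell_h(u_i)\ \text{ and }\ u_i+\gamma a_i\le\theta\big)\quad\text{or}\quad\big(a_i=0\ \text{ and }\ u_i\ge\theta\big). \tag{4}
$$
In the first case $u_i<1$.

### 2.2 Data and algorithms

Fix $\alpha,C>0$ and $\mu_0\ge0$, and let $m=\lfloor\alpha n\rfloor$ with $n$ large. The labels are independent uniform signs, and
$$
x_i=(y_i\mu+g_i)/\sqrt n,\qquad \|\mu\|\le\mu_0,
$$
with independent $g_i\sim N(0,I_n)$. Thus $A=(\mathbf 1\mu^\top+G)/\sqrt n$, where $G$ is a standard Gaussian matrix independent of $y$. We write $A_T$ for the rows indexed by $T$. "With high probability" (w.h.p.) means with probability at least $1-e^{-cn}$ for some constant $c>0$. The letter $L$ denotes constants that depend only on parameters fixed earlier.

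**Definition 2** (Query). A *query* submits $(v,z)\in\mathbb R^n\times\mathbb R^m$ and receives $(Av,A^\top z)$. Queries may be adaptive and randomized, and computation between them is unrestricted.

This model covers proximal gradient methods and message passing. It also covers ADMM and the concave-convex procedure with gradient or Krylov inner solvers.

We use three standard facts. Here $\Phi$ and $\varphi$ are the standard normal distribution function and density.

* **(F1)** If a set has standard Gaussian measure $\Phi(x)$, its $t$-neighbourhood has measure at least $\Phi(x+t)$. In particular, Lipschitz functions concentrate [15].
* **(F2)** With probability at least $1-2e^{-t^2/2}$, a $j\times k$ standard Gaussian matrix has norm at most $\sqrt k+\sqrt j+t$ and, if $j\le k$, least singular value at least $\sqrt k-\sqrt j-t$ [16].
* **(F3)** After adaptive queries to a standard Gaussian matrix $G$, let $Q$ and $P$ project onto the spans of the submitted $v$'s and $z$'s. Given the answers, $G-P^\perp GQ^\perp$ is known, and $P^\perp GQ^\perp$ has the law of $P^\perp\widehat GQ^\perp$ for a fresh standard Gaussian matrix $\widehat G$ [17].

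By (F2), w.h.p. $\|A\|\le K_0:=2+\sqrt\alpha(1+\mu_0)$. In that case every $\kappa$-nontrivial point with $\varepsilon\le\kappa/2$ satisfies
$$
\|w\|\le K\sqrt n,\qquad |b|\le K, \tag{5}
$$
for a constant $K\ge K_0$ depending on $\kappa$. The first bound follows from $a\in[0,C]^m$. For the second, $a_i\ne0$ forces $0\le u_i<1$. If $|b|>1$, then by (2) this happens for at most $Ln/(|b|-1)^2$ indices. For large $|b|$ this contradicts $\|A^\top a\|\ge\kappa\sqrt n/2$.

### 2.3 Properties of the data matrix

The first lemma lets us handle index sets that depend on the data.

**Lemma 1.** Consider at most $4^m$ sets of matrices, each containing $G/\sqrt n$ with probability at least $1/2$. W.h.p., for each of these sets we can write $A=H+E$ with $H$ in the set and $\|E\|_F\le K_1:=\sqrt\alpha(3+\mu_0)$.

*Proof.* Apply (F1) with $t=3\sqrt m$ and take a union bound. Then add $\mathbf 1\mu^\top/\sqrt n$ to $E$. ∎

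The second lemma is a uniform form of strict complementarity.

**Lemma 2.** For $\kappa,K,\eta_1>0$ there is $\tau\in(0,1)$ such that the following holds w.h.p. Suppose that $(w,b,u,a)$ satisfies (5), $\|w\|\ge\kappa\sqrt n$, and the first two bounds in (2) with $\varepsilon\le\tau$. Suppose also that $a\in[0,C]^m$ and that $u_i=0$ whenever $0<a_i<C$. Then
$$
D=\{i:|u_i|\le\tau,\ a_i\in\{0,C\}\}
$$
has at most $\eta_1n$ elements.

*Proof.* Assume $\|A\|\le K_0$. Let $F=\{i:0<a_i<C\}$ and $J=F\cup D$. There are at most $5^m$ choices of $F$, $D$ and the values of $a$ outside $F$. For each choice, round $w$ to a $\tau\sqrt n$-net, and round $b$ and $a_F$ to a grid of mesh $\tau$. This gives at most $L^n\tau^{-(n+|F|+1)}$ rounded points, with $L$ independent of $\tau$. For small $\tau$, the rounded point satisfies $\|w\|,\|a\|\ge\sqrt n/L$ and
$$
\|(\mathbf 1-Aw-by)_J\|\le L\tau\sqrt n,\qquad\|w-A^\top a\|\le L\tau\sqrt n. \tag{6}
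$$
For $\xi\sim N(0,I_d)$ and any $x$,
$$
\Pr(\|\xi-x\|\le t\sqrt n)\le e^{n/2}\,\mathbb E\,e^{-\|\xi-x\|^2/(2t^2)}\le e^{n/2}t^d.
$$
For a fixed rounded point, $Gw$ is independent of the projection of $G^\top a$ onto $w^\perp$. Hence (6) has probability at most $L^n\tau^{|J|+n-1}$. The union bound over choices with $|D|>\eta_1n$ is $L^n\tau^{\eta_1n-2}$, which is at most $e^{-n}$ for small $\tau$. ∎

The third lemma is the source of the value $\gamma_c$.

**Lemma 3.** For $\delta\in(0,1)$ there are $L,r,\eta_2>0$ such that the following holds w.h.p. For every index set $M_0$ there is a subspace $W\subset\mathbb R^n$ of codimension at most $r$ with
$$
\|A_Tv\|\le\big(\sqrt{\gamma_c(|M_0|)}+\delta\big)\|v\|+L\|A_Mv\| \tag{7}
$$
whenever $v\in W$, $M\subset M_0$, $T\cap M=\emptyset$ and $|T|,|M_0\setminus M|\le\eta_2n$.

*Proof.* Put $\delta_1=\delta/5$ and $H=G/\sqrt n$. Fix disjoint $M,T$ with $|T|\le\delta_1^2n$, and select $\min\{|M|,\lfloor(1-\delta_1^2)n\rfloor\}$ rows of $H_M$. By (F2), with probability at least $1/2$ the following hold: $\|H\|\le K_0$, the selected rows have least singular value at least $\delta_1^2/3$, and $H_T$ has norm at most $\sqrt{\gamma_c(|M|)}+\delta/2$ on their kernel. Splitting $v$ along this kernel gives
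$$
\|H_Tv\|\le\big(\sqrt{\gamma_c(|M|)}+\delta/2\big)\|v\|+L\|H_Mv\|\quad\text{for all }v, \tag{8}
$$
with $L=3K_0/\delta_1^2$. Apply Lemma 1 to the sets of matrices satisfying (8). Choose an integer $r$ with $(L+1)K_1/\sqrt r\le\delta_1$, and put $\eta_2=\delta_1^2/r$.

Fix $M_0$. Suppose that orthonormal vectors $v_1,\dots,v_r$ violate (7), with sets $(M_j,T_j)$. Use the decomposition $A=H+E$ for $M=\bigcap M_j$ and $T=\bigcup T_j$. Some $j$ has $\|Ev_j\|\le K_1/\sqrt r$, and then (8) gives
$$
\|A_{T_j}v_j\|\le\sqrt{\gamma_c(|M_0|)}+\delta/2+2\delta_1+L\|A_{M_j}v_j\|,
$$
a contradiction. So a maximal orthonormal family of violating vectors has fewer than $r$ members. Let $W$ be its orthogonal complement. ∎

## 3 An algorithm below the threshold

The algorithm alternates convex subproblems with proximal steps on small blocks. It reads $\gamma$ from the current number of support vectors. Its constants are $\gamma_*,\omega,N,\zeta,\iota$. Define
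$$
\ell_\omega(t)=\max_{0\le a\le C}\Big(at-\frac{\omega a^2}2\Big),\qquad F_O(w)=\frac12\|w\|^2+\sum_{i\notin O}\ell_\omega(1-A_iw)+C|O|.
$$
The function $F_O$ is $1$-strongly convex and has a $(1+K_0^2/\omega)$-Lipschitz gradient. Gradient descent therefore finds $w_O$ with $\|\nabla F_O(w_O)\|\le\iota\sqrt n$ in $O(1)$ queries, and $F_O(w_O)\le\min F_O+\iota^2n/2$.

Split the indices into blocks $T_1,\dots,T_N$ of size at most $2m/N$. Start from $O=\emptyset$ and repeat the following steps.

1. Set $w=w_O$. Set $a_i=\ell_\omega'(1-A_iw)$ for $i\notin O$ and $a_i=0$ for $i\in O$. Set $u=\mathbf 1-Aw-\omega a$, so that $a_i\in C\partial\ell_h(u_i)$ for $i\notin O$.
2. Compute $s$, set $\gamma=\max\{\gamma_c(s)-\delta/2,\gamma_*\}$, and take $p\in\operatorname{prox}_{\gamma CL_r}(u+\gamma a)$.
3. Form $O_0=\{i:u_i>1\}$ and $O_l=(O\setminus T_l)\cup\{i\in T_l:p_i>1\}$ for $1\le l\le N$. If $F_{O_l}(w_{O_l})\le F_O(w)-\zeta n$ for some $l\ge0$, replace $O$ by $O_l$. Otherwise stop.

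A final coordinatewise correction is described in the proof.

**Theorem 1** (Upper bound). There is $\kappa>0$ such that, for all $\delta,\varepsilon\in(0,1)$ and suitable constants, the following holds w.h.p. The algorithm uses $O(1)$ queries and $O(mn)$ arithmetic operations. It returns $\gamma>0$ and an $(\varepsilon,\gamma)$-point with
$$
\gamma\ge\gamma_c(s)-\delta,\qquad\|w\|\ge\kappa\sqrt n.
$$
If $\alpha$ exceeds a constant $\alpha_0(\mu_0)$, the point is $\kappa$-nontrivial.

*Proof.* **Step 1: the iterates.** Let $z=A^\top\mathbf 1$. W.h.p. $\|z\|^2\ge m/2$. Since $\ell_h(1-x)\le(1-x/2)^2$,
$$
F_\emptyset(tz)\le Cm-tC\|z\|^2+t^2\big(\tfrac12+\tfrac14CK_0^2\big)\|z\|^2.
$$
A small fixed $t$ shows that all iterates satisfy $0\le F_O(w)\le Cm-c_0n$, where $c_0>0$ depends only on $\alpha,C,\mu_0$. So the algorithm stops after $O(1)$ rounds. On the other hand,
$$
F_O(w)\ge Cm-CK_0\sqrt m\,\|w\|-\omega C^2m/2.
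$$
Hence $\|w\|\ge\kappa\sqrt n$ for small $\omega$.

Take $\tau$ from Lemma 2 with $\eta_1=\delta/8$. For small $\omega$ and $\iota$, the set $M=\{i\notin O:|u_i|\le\tau\}$ then satisfies $|M|\le s+\delta n/8$. Put $\gamma_*=\min\{\varepsilon/(4C\sqrt\alpha),1/(2C)\}$. We choose $\varepsilon_1$ small, $\omega$ small, $r$ large, $N$ large and $\iota$ small, in this order. We set $\zeta=\delta\varepsilon_1/(64N)$ and require $\iota^2/2\le\zeta$. Consider the last iterate.

**Step 2: the case $\gamma>\gamma_*$.** Here $1-|M|/n\ge\gamma+3\delta/8$. Let $d=p-u$. Both $\gamma a_i$ and $u_i+\gamma a_i-p_i$ lie in $[0,\gamma C]$, so $|d_i|\le C$. We claim that $\|d\|^2\le\varepsilon_1n$.

Suppose not. For large $N$, there are then $r$ blocks $T$ with $\|d_T\|^2\ge\varepsilon_1n/(2N)$. Let $T^*$ be their union.

For fixed $(M,T^*)$ and $H=G/\sqrt n$, let $B$ be minus the pseudoinverse of $H_{T^*}$ restricted to $\ker H_{M\setminus T^*}$. By (F2), with probability at least $1/2$ we have $\|H\|\le K_0$,
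$$
H_{T^*}B=-I,\qquad H_{M\setminus T^*}B=0,\qquad\|B\|^2\le(1-|M|/n-\delta/8)^{-1},
$$
and $\|H_SB\|\le\epsilon_N$ for every $S$ disjoint from $M\cup T^*$ with $|S|\le n/\sqrt N$. Here $\epsilon_N\to0$ as $N\to\infty$. The last bound follows from a union bound over $S$, because $B$ has rank at most $2rm/N$ and is independent of these rows.

By Lemma 1, for the actual $(M,T^*)$ we can write $A=H+E$ with $H$ having these properties. Since $\|EB\|_F^2\le4K_1^2/\delta$, one of the $r$ blocks, say $T=T_l$, gives a vector $v=Bd_T$ with
$$
\|v\|^2\le\frac{\|d_T\|^2}{\gamma+\delta/4},\qquad\|Ev\|^2\le\frac{4K_1^2}{\delta r}\|d_T\|^2.
$$
(We extend $d_T$ by zero to $T^*$.) The set $S=\{i\notin M\cup T^*:|H_iv|>\tau\}$ has size $O(n/N)$, so $\|H_Sv\|\le\epsilon_N\|d_T\|$.

We expand $F_{O_l}(w+v)-F_O(w)$ using $\langle w,v\rangle\le\sum_ia_iA_iv+\iota\sqrt n\|v\|$, and assign the term $a_iA_iv$ to index $i$.

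* An index in $O\setminus T$ contributes zero.
* An index outside $O\cup T$ contributes at most $(|A_iv|-|u_i|)_+^2/(2\omega)$. Indeed, $\ell_\omega''$ equals $1/\omega$ on $(0,\omega C)$ and vanishes elsewhere, and $1-A_iw$ is at distance $|u_i|$ from this interval.
* An index in $T$ has new argument $p_i+\omega a_i-E_iv$ and old loss at least $C\ell_r(u_i)$. It contributes at most $C\ell_r(p_i)-C\ell_r(u_i)-a_id_i+\omega C^2+2C|E_iv|$. By the definition of $p_i$, the first three terms sum to at most $-d_i^2/(2\gamma)$.

Since $\gamma+\delta/4\le1$, we have $\|v\|^2/2-\|d_T\|^2/(2\gamma)\le-\delta\|d_T\|^2/8$. Therefore
$$
F_{O_l}(w+v)-F_O(w)\le-\frac\delta8\|d_T\|^2+\frac{\|Ev\|^2+\|H_Sv\|^2}{\omega}+\omega C^2|T|+2C\sqrt{|T|}\,\|Ev\|+\iota\sqrt n\|v\|.
$$
We have $|T|\le4\alpha\|d_T\|^2/\varepsilon_1$ and $n\le2N\|d_T\|^2/\varepsilon_1$. By the order of the constants, the right side is at most $-\delta\|d_T\|^2/16\le-2\zeta n$. Then $O_l$ would have been accepted. This proves the claim.

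Return $(w,0,p,a-d/\gamma)$. It satisfies the proximal inclusion. It also satisfies the first two bounds in (2), because $\varepsilon_1$ is small relative to $\varepsilon$ and $\gamma_*$. An index counted by $s$ has $d_i=0$ or $d_i>1$, so $s$ decreases by at most $\varepsilon_1n\le\delta n/2$. Hence $\gamma\ge\gamma_c(s)-\delta$ at the returned point.

**Step 3: the case $\gamma=\gamma_*$.** The rejection of $O_0$ gives
$$
C\sum_{i\in O\triangle O_0}\min\{1,|u_i-1|\}\le2\zeta n.
$$
If $|u_i-1|\le\gamma C$, replace $u_i$ by $1+\gamma C$ when $i\in O$ and by $1-\gamma C$ otherwise. At most $2\zeta n/(\gamma C^2)$ other indices lie in $O\triangle O_0$. For these, replace $a_i$ by $C$ if $0<u_i<1$ and by $0$ otherwise. Now (4) holds and $s$ is unchanged. With $b=0$, the first two bounds in (2) hold for large $N$.

**Step 4: the remaining conditions.** The output depends only on $A$, which is independent of $y$. Hoeffding's inequality gives the third bound in (2).

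For $\alpha\ge\alpha_0(\mu_0)$, the Vapnik–Chervonenkis inequality [16] shows that w.h.p. every unit vector $v$ has $\sqrt nA_iv\le-1$ for at least $\Phi(-\mu_0-1)m/2$ indices. Take $v=w/\|w\|$. All but $\varepsilon^2n/\kappa^2$ of these indices are outliers. We may assume that $\varepsilon$ is small, so decreasing $\kappa$ finishes the proof. ∎

## 4 A lower bound above the threshold

Fix $\kappa,\delta\in(0,1)$.

**Definition 3** (Target). An *$\varepsilon$-target* is a $\kappa$-nontrivial $(\varepsilon,\gamma)$-point with $\gamma\ge\gamma_c(s)+\delta$.

Take $r,\eta_2$ from Lemma 3 applied with $\delta/12$. Put $\eta_1=\min\{\eta_2,\delta\}/4$ and take $\tau$ from Lemma 2. We condition on $y$. Let $\mathcal G$ be the set of matrices that have norm at most $K_0$ and satisfy the conclusions of both lemmas. Throughout, $\varepsilon\le\min\{\tau,\kappa/2\}$.

### 4.1 Isolation of targets

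**Lemma 4.** Let $A,A'\in\mathcal G$ have $\kappa$-nontrivial $(\varepsilon,\gamma)$-points with outlier sets $O,O'$. Let $X$ agree with $A$ outside the rows $O$, and with $A'$ outside the rows $O'$. Write $T=O\triangle O'$, and let $\Delta$ denote the difference of the two points. Then
$$
\|\Delta w\|^2\le\frac{\|\Delta u_T\|^2}{\gamma}+C\sqrt{|T|}\,\big(\|(X-A)w\|+\|(X-A')w'\|\big)+L\varepsilon n.
$$

*Proof.* Since $a$ vanishes on $O$, we have $X^\top a=A^\top a$, and similarly for $a'$. By (2) and (5),
$$
\|\Delta w\|^2\le-\langle\Delta a,\Delta u\rangle+\langle\Delta a,(X-A)w-(X-A')w'\rangle+L\varepsilon n.
$$
In the second inner product, the right factor is supported on $O\cup O'$, and $\Delta a$ vanishes on $O\cap O'$. So only $T$ contributes. By (4), $\Delta a_i\Delta u_i\ge0$ outside $T$. Adding two copies of (3) gives $\Delta a_i\Delta u_i\ge-(\Delta u_i)^2/\gamma$ on $T$. ∎

Given $\eta>0$ and a centre $(w_0,b_0)$, call a point *close* if $\|w-w_0\|\le2\eta\sqrt n$ and $|b-b_0|\le\eta$. Let $\mathcal E_O$ be the set of $A\in\mathcal G$ that have a close $\varepsilon$-target with outlier set $O$. Let $\mathcal E_O^\rho$ be the set of matrices obtained from $\mathcal E_O$ by perturbing only the rows $O$, by operator norm at most $\rho$. The next proposition shows that these enlarged sets overlap little.

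**Proposition 1.** There are $\eta\in(0,\kappa)$ and $L$ such that the following holds for every small fixed $\rho>0$, all $\varepsilon\le\rho^2$ and all centres. Each matrix $X$ lies in at most $\exp(L\rho^2\log(1/\rho)\,n)$ of the sets $\mathcal E_O^\rho$.

*Proof.* For each $O$ with $X\in\mathcal E^\rho_O$, fix a witnessing matrix and target, and let $Z=\{i:u_i=0\}$. For $\rho\le\eta$, any two of these targets satisfy $\|\Delta u\|\le L_0\eta\sqrt n$, with $L_0$ independent of $\eta$.

By (4), $|\Delta u_i|\ge g:=\min\{\delta C/2,1\}$ on $T=O\triangle O'$. An index in $Z\setminus Z'$ either has $|\Delta u_i|>\tau$ or lies in the set $D$ of Lemma 2 for the second target. We can therefore fix $\eta$ so small that every pair satisfies
$$
|T|\le\eta_2n,\qquad|Z\setminus Z'|\le2\eta_1n. \tag{9}
$$

Single out one witness, with matrix $A_*$ and zero set $M_0$. Let $W$ be the subspace of Lemma 3 for $A_*$ and $M_0$, and put $\chi=\gamma_c(|M_0|)$. By (9), each of the targets has $s\le|M_0|+\delta n/2$. So each is an $(\varepsilon,\chi+\delta/2)$-point.

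Group the targets so that, within a group, $b$ varies by at most $\rho$ and the projection of $w$ onto $W^\perp$ varies by at most $\rho\sqrt n$. This needs at most $(L/\rho)^{r+1}$ groups.

Take two targets in one group. Let $v$ be the projection of $\Delta w$ onto $W$, and let $M=M_0\cap Z\cap Z'$. All witnessing matrices are within $2\rho$ of $A_*$, so $\|\Delta u+A_*v\|\le L\rho\sqrt n$. Moreover $\Delta u_M=0$, $T\cap M=\emptyset$ and $|M_0\setminus M|\le\eta_2n$. Since $(\sqrt\chi+\delta/12)^2\le\chi+\delta/4$, inequality (7) gives
$$
\|\Delta u_T\|\le\sqrt{\chi+\delta/4}\;\|\Delta w\|+L\rho\sqrt n.
$$
Lemma 4, together with $\sqrt{|T|}\le\|\Delta u_T\|/g$ and $\varepsilon\le\rho^2$, gives
$$
\|\Delta w\|\le\frac{\|\Delta u_T\|}{\sqrt{\chi+\delta/2}}+L\rho\sqrt n.
$$
The product of the two leading coefficients is at most a constant smaller than one. Hence $\|\Delta u_T\|\le L\rho\sqrt n$ and $|T|\le L\rho^2n$. Each group therefore contains at most $\sum_{j\le L\rho^2n}\binom mj$ outlier sets, and the bound follows. ∎

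### 4.2 Query complexity

We keep $\eta$ from Proposition 1. The idea is that enlargement multiplies probability by $e^{c\rho n}$, while the overlap is only $e^{O(\rho^2\log(1/\rho))n}$.

**Proposition 2.** For $\sigma_0\in(0,1]$ there are $\varepsilon,c_2>0$ with the following property. Fix a centre, a matrix $A_0$, and orthogonal projections $P,Q$ with $\operatorname{rank}P\le\kappa n/8$. Let
$$
A=A_0+\sigma_0P^\perp\widehat GQ^\perp/\sqrt n.
$$
Then the probability that $A$ lies in $\mathcal G$ and has a close $\varepsilon$-target with $\|Q^\perp w\|\ge\eta\sqrt n$ is at most $e^{-c_2n}$.

*Proof.* Let $\mathcal B_O$ be the event that this happens with outlier set $O$ and that $\|\widehat G\|\le K_0\sqrt n$. The norm condition costs only an exponentially small probability. The event is semialgebraic, hence measurable, and it is empty unless $|O|\ge\kappa n$.

Let $\Pi$ project onto the vectors in $\ker P$ that are supported on $O$. Condition on $\widehat G-\Pi\widehat GQ^\perp$. Then
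$$
A=\bar A+\sigma_0\Pi\widehat GQ^\perp/\sqrt n
$$
with $\bar A$ fixed, and only the rows $O$ are random. We first bound the conditional probability of $\mathcal B_O$.

If this section of $\mathcal B_O$ is nonempty, fix one matrix in it and a corresponding target, with weight vector $w_*$. Then $\|\bar A\|\le2K_0$. By Lemma 4 with $T=\emptyset$, the target of every other matrix in the section satisfies $\|w-w_*\|^2\le L\varepsilon n$. Since $u_i>1$ on $O$ and $|b|\le K$, throughout the section
$$
Y:=\big\|\big((Aw_*)_O-K\mathbf 1\big)_+\big\|\le L\sqrt{\varepsilon n}. \tag{10}
$$

The vector $Aw_*$ is Gaussian, with mean $\bar Aw_*$ and covariance $\sigma_0^2\|Q^\perp w_*\|^2\Pi/n$. We have $\sum_{i\in O}(1-\Pi_{ii})\le\kappa n/8$ and $\|\bar Aw_*\|\le2K^2\sqrt n$. Hence at least $\kappa n/2$ coordinates in $O$ have variance at least $\sigma_0^2\eta^2/2$ and mean at least $-4K^2/\sqrt\kappa$. It follows that $\mathbb EY^2\ge c'n$, with $c'>0$ independent of $\varepsilon$.

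The variable $Y$ is a $K$-Lipschitz function of a standard Gaussian vector. So for small $\varepsilon$, (10) has probability at most $e^{-c_1n}$, with $c_1$ independent of $\varepsilon$. Every section of $\mathcal B_O$ thus has measure $\Phi(-x)$ for some $x\ge\sqrt{c_1n}$.

Let $\rho\le\sqrt{c_1}/2$. By (F1) and the inequality $(\log\Phi)'(-t)\ge t$, the $\rho\sqrt n$-neighbourhood of the section has measure at least
$$
\Phi(-x+\rho\sqrt n)\ge e^{\rho\sqrt{c_1}\,n/2}\,\Phi(-x).
$$
On this neighbourhood $A\in\mathcal E^\rho_O$. Integrating, summing over $O$ and using Proposition 1, we obtain
$$
\sum_O\Pr(\mathcal B_O)\le e^{-\rho\sqrt{c_1}\,n/2}\sum_O\Pr(A\in\mathcal E_O^\rho)\le\exp\Big(-\tfrac12\rho\sqrt{c_1}\,n+L\rho^2\log(1/\rho)\,n\Big).
$$
Choose $\rho$ small, and then $\varepsilon\le\rho^2$ small. ∎

**Theorem 2** (Lower bound). For all $\alpha,C,\mu_0,\kappa,\delta$ there is $\eta>0$ such that for every $\sigma>0$ there are $\varepsilon,c>0$ with the following property. Suppose that an algorithm is given $y$, $\mu$ and $A+\sigma G'/\sqrt n$, where $G'$ is an independent standard Gaussian matrix, and that it makes at most $cn$ queries to $A$. Then the probability that its output $\hat w$ lies within $\eta\sqrt n$ of the weight vector of an $\varepsilon$-target is at most $e^{-cn}$.

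*Proof.* Condition on the algorithm's internal randomness and on its side information. Then $G$ is a known matrix plus $\sigma_0=\sigma/\sqrt{1+\sigma^2}$ times a standard Gaussian matrix. By (F3), after $t\le\kappa n/8$ queries the conditional law of $A$ is as in Proposition 2.

Let $k\le cn$ be the number of queries. Put $V_t=\operatorname{span}(v_1,\dots,v_t)$ and $V_{k+1}=V_k+\mathbb R\hat w$. The space $V_{t+1}$ is determined by the first $t$ answers.

Suppose that $A\in\mathcal G$ and that an $\varepsilon$-target has $\|w-\hat w\|\le\eta\sqrt n$. Since $\|w\|>\eta\sqrt n$, there is $t\in\{0,\dots,k\}$ with
$$
\operatorname{dist}(w,V_t)>\eta\sqrt n\ge\operatorname{dist}(w,V_{t+1}).
$$
Take an $\eta\sqrt n$-net of the ball of radius $K\sqrt n$ in $V_{t+1}$ and an $\eta$-net of $[-K,K]$. They give at most $(3K/\eta)^{k+2}$ centres, all determined by the first $t$ answers. The target is close to one of them.

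For each fixed $t$, apply Proposition 2 conditionally on the first $t$ answers, with $Q$ the projection onto $V_t$. The success probability is at most
$$
\Pr(A\notin\mathcal G)+(k+1)(3K/\eta)^{k+2}e^{-c_2n}.
$$
This is at most $e^{-cn}$ when $c$ is small. ∎

For a prescribed $\gamma$, the two theorems give the following statement.

**Corollary 1.** If $\gamma>1$, then for all $\alpha,C,\mu_0,\kappa$ and small $\varepsilon$, finding a $\kappa$-nontrivial $(\varepsilon,\gamma)$-point takes $\Omega(n)$ queries. If $\gamma<1$, $\alpha\ge\alpha_0(\mu_0)$ and $C$ is small, then for some $\kappa>0$ and every $\varepsilon>0$, $O(1)$ queries suffice.

*Proof.* The first claim follows from $\gamma_c\le1$. For the second, the point in Theorem 1 has $b=0$, so (2) gives $\sqrt{s/n}\le K_0^2C\sqrt\alpha+(K_0+1)\varepsilon$. Take $C$, $\delta$ and $\varepsilon$ small. ∎

In particular, when $C<2$, the whole regime $\gamma C\ge2$ of [4] needs $\Omega(n)$ queries. Theorem 2 also constrains some algorithms that read all of $A$.

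**Corollary 2.** Let $f(G)\in\mathbb R^n$ be a polynomial map of bounded degree $D$ with $\mathbb E\|f(G)\|^2\le Ln$. The probability that $f(G)$ lies within $\eta\sqrt n/2$ of the weight vector of a $0$-target tends to zero.

*Proof.* Let $G_\sigma=(G+\sigma G')/\sqrt{1+\sigma^2}$. The Hermite expansion gives $\mathbb E\|f(G)-f(G_\sigma)\|^2\le D\sigma^2Ln$. Apply Theorem 2 to $\hat w=f(G_\sigma)$. The probability is at most $4D\sigma^2L/\eta^2+e^{-cn}$, and $\sigma$ is arbitrary. ∎

## 5 Existence above the threshold

We now show that Theorem 2 is not vacuous. The proof uses a conditional second moment, in the manner of Bolthausen [18], followed by concentration, as in Frieze [19]. The auxiliary notation in this section is local.

**Theorem 3** (Existence). Let $\mu=0$ and $\gamma>1$. For every sufficiently large $\alpha$ there is $C>0$ such that, for every $\varepsilon>0$, w.h.p. a $1$-nontrivial $(\varepsilon,\gamma)$-point exists.

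*Proof.* **Step 1: parameters.** Define $h$ by $\Phi(h)-\frac12=p:=10^{-4}$, and put
$$
\nu=\varphi(0)-\varphi(h),\quad g=\frac{\gamma}{\alpha\nu},\quad p_g=\Phi(g)-\tfrac12,\quad\bar\nu=p\,\frac{\varphi(g)-\varphi(h)}{p-p_g},\quad C=\frac1{\alpha h\bar\nu}.
$$
For large $\alpha$ we have $g<h$, $\bar\nu\ge\nu$, $\gamma C<2$ and $\gamma C/2\le g/h$. Constants $L$ below do not depend on $\alpha$ or $\varepsilon$.

We seek a unit vector $v$ and a vector $\xi\in\mathbb R^m$ such that all $|\xi_i|\ge g$, at least $m/3$ entries of $\xi$ are negative, and $I=\{i:0<\xi_i<h\}$ satisfies
$$
\|Gv-\xi\|\le\varepsilon\sqrt n,\qquad\|G^\top\mathbf 1_I-m\bar\nu v\|\le3\varepsilon m. \tag{11}
$$
Then $w=\sqrt n\,v/h$, $b=0$, $u=\mathbf 1-\xi/h$ and $a=C\mathbf 1_I$ satisfy (4), and the first two residuals in (2) are $O(\varepsilon)\sqrt n$.

It suffices to find such a pair with probability $e^{-o(n)}$. Indeed, by (F1), w.h.p. $G$ is then within Frobenius distance $\varepsilon\sqrt n$ of a matrix that has one, and this changes the residuals by $O(\varepsilon)\sqrt n$. The third bound in (2) follows by choosing the point independently of $y$. Finally we rescale $\varepsilon$.

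**Step 2: removing the mean of $\mathbf 1_I$.** Gordon's inequality [20] gives $\mathbb E\min_{\|v\|=1}N(Gv)\ge\mathbb EN(\xi_0)-\sqrt{mn}$ for every $\sqrt m$-Lipschitz seminorm $N$, where $\xi_0\sim N(0,I_m)$. Take $N(x)=\min_t\|x-t\mathbf 1\|_1$. For large $\alpha$, w.h.p. $N(Gv)\ge m/2$ for all unit $v$. Let
$$
\mathcal P=\Big\{\pi:\ \|\pi-\mathbf 1\|_\infty\le4/\sqrt\alpha,\ \sum_i\pi_i=m\Big\}.
$$
The support function of $G^\top(\mathcal P-\mathbf 1)$ is $4N(Gv)/\sqrt\alpha\ge2m/\sqrt\alpha$, which w.h.p. exceeds $\|G^\top\mathbf 1\|$. So $G^\top\pi=0$ for some $\pi\in\mathcal P$.

Projected gradient descent finds $\pi\in\mathcal P$ with $\|G^\top\pi\|\le\varepsilon n$ in $O_\varepsilon(1)$ queries. Query $\pi$ as well, and then submit all answers $G^\top z$ as further vectors $v$. By (F3), given the answers,
$$
G=GQ+P^\perp\widehat GQ^\perp,
$$
where $GQ$ is known and $P,Q$ have bounded rank. W.h.p. $\|GQ\|=O(\sqrt n)$. Let $\Gamma$ be the restriction of $\widehat G$ to $\ker Q$. It is an $m\times n'$ standard Gaussian matrix with $n'=n-O(1)$.

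**Step 3: weights.** Define even functions
$$
W_i(x)=\begin{cases}0,&|x|<g,\\ p\pi_i/(p-p_g),&g\le|x|<h,\\ (1-2p\pi_i)/(1-2p),&|x|\ge h.\end{cases}
$$
Then $W_i\le2$ and $W_i\varphi$ is a probability density. Under this density, $x$ and $\beta_i(x)=\mathbf 1_{(0,h)}(x)-p\pi_i$ have mean zero, and their product has mean $\pi_i\bar\nu$.

Let $\mathbb E_q$ refer to standard normal variables $x,x'$ with correlation $q$. Write $W_i-1=(\pi_i-1)U+R_i$, where $U=1$ on $(-h,h)$ and $U=-2p/(1-2p)$ elsewhere. Both $U$ and $R_i$ are even and have Gaussian mean zero. Also $\mathbb EU^2=2p/(1-2p)$, and $R_i$ is bounded and supported on $[-h,h]$ with $\mathbb E|R_i|\le L/\alpha$. Hence, for all $q$,
$$
1\le\mathbb E_qW_i(x)W_i(x')\le1+L_1/\alpha. \tag{12}
$$
For fixed $q_1<1$ and $|q|\le q_1$, the Hermite expansion gives
$$
\mathbb E_qR_i(x)R_i(x')\le(q/q_1)^2\,\mathbb E_{q_1}R_i(x)R_i(x')\le L(q_1)\,q^2/\alpha^2.
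$$
The last step holds because the joint density of $(x,x')$ is at most a constant times the product density on $[-h,h]^2$. Since $\|\pi-\mathbf 1\|^2\le16n$, for large $\alpha$ we obtain
$$
\prod_i\mathbb E_qW_i(x)W_i(x')\le e^{nq^2/16}\qquad(|q|\le q_1). \tag{13}
$$

**Step 4: first moment.** For a unit vector $v\in\ker Q$, put $\xi=\Gamma v$, $\beta=(\beta_i(\xi_i))_i$ and $\hat\beta=\beta/\|\beta\|$. Call $\xi$ *typical* if:

* the projections of $\xi$ and $\beta$ onto $\operatorname{range}P+\operatorname{range}GQ$ have norm at most $n^{1/4}$;
* $\langle\beta,\xi\rangle$ is within $n^{2/3}$ of $m\bar\nu$, and $\|\beta\|^2$ is within $n^{2/3}$ of $\sum_ip\pi_i(1-p\pi_i)$;
* $|I|\le2pm$, and at least $m/3$ entries of $\xi$ are negative.

Call $v$ *good* if $\xi$ is typical and $f:=(\mathrm{Id}-vv^\top)\Gamma^\top\hat\beta$ has norm at most $\varepsilon\sqrt n$. For a large absolute constant $L_0$, let $\mathcal R$ be the event that
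$$
\|\Gamma_T\|\le L_0\Big(\sqrt n+\sqrt{|T|\log(em/|T|)}\Big)\quad\text{for all }T.
$$
With $dv$ the uniform probability measure on the sphere, define
$$
Z=\mathbf 1_{\mathcal R}\int\mathbf 1\{v\text{ is good}\}\prod_iW_i(\xi_i)\,dv.
$$
If $Z>0$, then (11) holds for some $v$. To see this, use $Gv=\xi-P\xi$, $\mathbf 1_I=p\pi+\beta$ and $\Gamma^\top\beta=\langle\beta,\xi\rangle v+\|\beta\|f$.

Let $b_d=\Pr(\chi^2_d\le\varepsilon^2n)$. Fix $v$, reweight the law of $\Gamma$ by $\prod_iW_i(\xi_i)$, and condition on $\|f\|\le\varepsilon\sqrt n$. This condition has probability $b_{n'-1}$ for every $\xi$. The $\xi_i$ are then independent with densities $W_i\varphi$, and
$$
\Gamma=\xi v^\top+\hat\beta f^\top+(\mathrm{Id}-\hat\beta\hat\beta^\top)\Gamma'(\mathrm{Id}-vv^\top),
$$
where $\Gamma'$ is a fresh standard Gaussian matrix. Typicality has probability $1-o(1)$ by Chebyshev's inequality. Moreover,
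$$
\|\Gamma_T\|\le\|\xi_T\|+\sqrt n+\|\Gamma'_T\|+\|\Gamma'^\top\hat\beta\|.
$$
So $\mathcal R$ has probability $1-o(1)$, by (F2), the bound $W_i\le2$ and a union bound over $T$. Therefore $\mathbb EZ\ge b_{n'-1}/2$.

**Step 5: second moment.** For a pair $v,v'$, put
$$
q=\langle v,v'\rangle,\quad\vartheta=\sqrt{1-q^2},\quad\varrho=\langle\hat\beta,\hat\beta'\rangle,\quad\Omega=\max\{\sqrt{1-\varrho^2},\varepsilon\}.
$$
Suppose that both vectors are good and that $\mathcal R$ holds. Let $T=I\triangle I'$, so that $\|\beta-\beta'\|^2=|T|$. Typicality gives $\langle\beta,\beta'\rangle\ge-8p^2m$, and so $\varrho\ge-1/2$. It also gives
$$
\sqrt{|T|/m}\le\sqrt{2(1-\varrho)}+o(1)\le3\Omega.
$$
Subtracting the formulas for $\Gamma^\top\beta$ and $\Gamma^\top\beta'$ yields $m\nu\vartheta/2\le\|\Gamma_T\|\sqrt{|T|}+2\varepsilon\sqrt{mn}$. Consequently
$$
\vartheta\le L\Omega\big(\alpha^{-1/2}+\sqrt\Omega\big). \tag{14}
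$$

Given $\xi,\xi'$, the projections of $f,f'$ onto $\{v,v'\}^\perp$ are standard Gaussian vectors of dimension $d=n'-2$ with correlation $\varrho$. Condition on the first of them. A centred ball has the largest Gaussian measure among its translates, and dilating it by $t\ge1$ multiplies its measure by at most $t^d$. Thus both projections have norm at most $\varepsilon\sqrt n$ with probability at most $b_d^2(1-\varrho^2)^{-d/2}$. This probability is also at most $b_d\le2b_d^2\varepsilon^{-d}$, and hence at most $2b_d^2\Omega^{-d}$.

We have $b_d=O_\varepsilon(b_{d+1})$, and $q$ has density $O(\sqrt n)\,\vartheta^{n'-3}$. It follows that
$$
\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le O_\varepsilon(\sqrt n)\,\sup_qJ(q),\qquad J(q)=\mathbb E_q\Big[(\vartheta/\Omega)^{n'-3}\prod_iW_i(\xi_i)W_i(\xi'_i)\Big],
$$
where the expectation is restricted to typical pairs satisfying (14). We show that $J(q)\le2$.

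*The range $\vartheta\le\vartheta_1$.* If $\Omega\ge\sqrt{\vartheta_1}$, then $\vartheta/\Omega\le\sqrt{\vartheta_1}$. Otherwise (14) gives $\vartheta/\Omega\le L(\alpha^{-1/2}+\vartheta_1^{1/4})$. Fix $\vartheta_1$ small and take $\alpha$ large, so that $\vartheta/\Omega\le e^{-L_1-1}$ in both cases. Then (12) gives $J(q)\le1$.

*The range $\vartheta>\vartheta_1$.* By (14), $\Omega\ge\Omega_0$ for some $\Omega_0>0$ independent of $\alpha$ and $\varepsilon$. We may assume $\varepsilon<\Omega_0$, so $\Omega^2=1-\varrho^2$. Normalize the weights to a probability measure. The pairs $(\xi_i,\xi_i')$ remain independent, and (13), with $q_1^2=1-\vartheta_1^2$, bounds the normalizing factor.

The function $W_i\beta_i$ has Gaussian mean zero. As $\alpha\to\infty$, it tends in $L^2$, uniformly in $i$, to $\mathbf 1_{(0,h)}-p$. Less than half of the squared norm of this limit lies in Hermite degree one. Put $\psi=(|q|+q^2)/2$, and let $S$ be the deviation of $\langle\beta,\beta'\rangle/m$ from its mean under the normalized measure. The Hermite expansion, the lower bound in (12) and typicality give
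$$
|\varrho|\le(1+\iota)\psi+L|S|
$$
for any fixed $\iota\in(0,1)$ and large $\alpha$. Hence $\varrho^2\le\psi^2+7\iota q^2+LS^2/\iota$. Choose $\iota$ small relative to $\Omega_0^2$. The mean value theorem gives
$$
-\log\Omega\le-\tfrac12\log(1-\psi^2)+q^2/16+LS^2.
$$
Since $1-\psi^2\ge(1-q^2)(1+q^2/2)$, we obtain
$$
\log(\vartheta/\Omega)\le-q^2/6+q^2/16+LS^2.
$$
The variable $S$ is an average of $m$ independent, bounded, centred variables. Hoeffding's inequality gives $\mathbb Ee^{LnS^2}\le2$ for large $\alpha$. Together with (13), this shows $J(q)\le2$.

Therefore $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge e^{-o(n)}$, and Step 1 completes the proof. ∎

## 6 Conclusions

For Gaussian data, the cost of computing approximate P-stationary points of $L_r$-SVM changes sharply at $\gamma+s/n=1$. A linear-time algorithm comes arbitrarily close to this value. No algorithm can pass it at a nontrivial point with $o(n)$ matrix–vector products, once the accuracy is high enough. A method based on P-stationarity should therefore adapt $\gamma$ to the number of support vectors.

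Two questions remain. The lower bound covers the query model and polynomials of bounded degree, and we do not know whether it extends to all polynomial-time algorithms. We proved existence above the threshold only for pure noise and a large sample ratio, and the exact range in which such points exist is open.
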